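# The Worst-Case Price of Opportunistic Approachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** An *opportunistic* learner in Blackwell approachability must approach a smaller target whenever the adversary uses only part of its action set. Marinov et al. (2026) achieve this at rate $\tilde O(T^{-1/3})$, and at rate $\tilde O(T^{-1/3}+\varepsilon^{1/3})$ when an $\varepsilon$ fraction of the rounds may be outliers. We show that these rates are thresholds beyond which opportunism is lost entirely. For every $\delta>0$ we give one fixed game, with polytopes as action sets, in which any learner that approaches the *ordinary* Blackwell target to within a small multiple of $(1/T+\varepsilon)^{1/3+\delta}$ can be kept at distance $1/2$ from the opportunistic target. In particular, Blackwell's rate $T^{-1/2}$ is incompatible with strict opportunism at any rate.

The cube root of $\varepsilon$, however, depends on the choice of target. Suppose we ask only to approach the targets of all convex sets that contain a $1-\varepsilon$ fraction of the play. Then the rate $\tilde O(T^{-1/3}+\varepsilon)$ is attainable, and it is again a threshold.

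## 1 Introduction

Blackwell's approachability theorem is the basic tool for meeting several long-run objectives against an adversary. In each of $T$ rounds a learner picks $p_t\in\mathcal P$, an adversary picks $\ell_t\in\mathcal L$, and the learner receives a bi-affine vector payoff $u(p_t,\ell_t)$. Given a response function $p^*:\mathcal L\to\mathcal P$, write
$$S(Q)=\operatorname{conv}\{u(p^*(\ell),\ell):\ell\in Q\}.$$
The learner can always bring its average payoff within $O(T^{-1/2})$ of $S(\mathcal L)$ (Blackwell, 1956).

Bernstein, Mannor and Shimkin (2014) asked for more. If the adversary happens to stay in an unknown convex set $Q$, the learner should approach the smaller set $S(Q)$. Marinov, Mohri, Okoroafor, Schneider and Zimmert (2026) obtained rates for this problem whose exponents do not depend on the dimension. Their best rate is $\tilde O(T^{-1/3})$ in the *strict* setting, where $Q$ contains every action. It is $\tilde O(T^{-1/3}+\varepsilon^{1/3})$ in the *statistical* setting, where an $\varepsilon$ fraction of the actions may be outliers.

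These guarantees are weaker than Blackwell's when the adversary offers no opportunity. A natural compromise would be to keep the rate $T^{-1/2}$ for $S(\mathcal L)$ and accept a slower rate for $S(Q)$. Similarly, one might keep the rate $T^{-1/3}$ for the strict target and accept a gradual loss as outliers are added. We show that neither compromise is available.

### 1.1 Our Results and Technical Overview

There are two ways to discount $k=\varepsilon T$ outliers. Let $Q$ range over the convex hulls of the play with at most $k$ rounds removed. The *core target* is $S(\bigcap_Q Q)$, and the *common target* is $\bigcap_Q S(Q)$. Marinov et al. analyze the first, and note that the second would suffice for opportunism. For $k=0$ both are the strict target. We call a learner's largest possible distance to $S(\mathcal L)$ its *worst-case error*.

Our lower bounds hold in a standard game: maximize a reward over a $(D+1)$-dimensional box, subject to a fixed number of long-run linear constraints. For any $a>1/3$, with enough constraints, worst-case error $c\,((D+k)/T)^a$ forces distance $1/2$ from the core target (**Theorem 3.4**). This has two consequences.

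- With seven constraints, every horizon-free learner with worst-case error $O(T^{-1/2})$ fails to be strictly opportunistic even asymptotically. Along some infinite sequence its average reward tends to $0$, although every point of the opportunistic target has reward $1$ (**Theorem 3.5**).
- For every $\xi\in(0,1)$ there is a game in which $T^{\xi}$ outliers put any learner with strict rate $\tilde O(T^{-1/3})$ at distance $1/2$ from the core target (**Corollary 3.6**).

The common target behaves differently. We approach it at rate $\tilde O(T^{-1/3}+\varepsilon)$, with polynomial dependence on the dimensions (**Theorem 4.3**). Thus $T^{2/3}$ outliers can be discounted without changing the exponent of the strict rate. Linear dependence on $\varepsilon$ is again a threshold (**Proposition 5.1**).

These results address both open questions of Marinov et al. The exponent $1/3$ cannot be improved, even if constants may depend arbitrarily on the game. Whether the statistical problem has a worse exponent than the strict one depends on the target. For the core target it does once $k$ is a positive power of $T$. For the common target it does not until $k$ exceeds $T^{2/3}$.

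In the lower bound, the adversary keeps an *anchor* on a lattice of spacing about $\beta$. The anchor follows the learner's cumulative constraint vector, but never revisits a lattice point. With probability $\beta$ a round is a *trap*. The traps make the learner pay nearly $\beta$ in expected violation per unit of reward. In hindsight, however, each dual direction is affected only by the traps at one anchor, and these can be discarded. A potential argument allows about $\beta^{-2}$ anchors, with about $k+1$ traps each. Equating $\beta T$ with $(k+1)\beta^{-2}$ gives the cube root. To carry this out in a fixed dimension, we use a finite-rank kernel that compares two real numbers with margin $|r-\theta|^\delta$.

The upper bound uses the epoch framework of Marinov et al., but drops the requirement that every epoch target lie in the final target set. We control only the average of the epoch targets. Each epoch discards a number of rounds proportional to the influence of its target on that average. A volume argument bounds the total number discarded.

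We leave two questions open.

1. Our hard response function is discontinuous. What is the trade-off for Lipschitz responses?
2. Our algorithm does not run in polynomial time. Can the rate $\tilde O(T^{-1/3}+\varepsilon)$ be attained efficiently?

### 1.2 Related Work

**Opportunistic approachability.** Bernstein et al. (2014) use calibrated forecasts. Response-based algorithms are due to Bernstein and Shimkin (2015), and Mannor, Perchet and Stoltz (2014) give a block-based algorithm for unknown games. The closest work is Marinov et al. (2026). Their dimension lower bound gives constant error when $T$ equals the dimension, and they obtain the rate $T^{-1/2}$ in some low-dimensional cases. We know of no earlier trade-off between worst-case and opportunistic rates, and of no earlier separation between the two statistical targets.

**Long-run constraints.** Mannor, Tsitsiklis and Yu (2009) show that the best constrained reward against the adversary's empirical mean is in general unattainable. Our benchmark is attainable, and the obstruction lies in how quickly the constraints must be met. AmaniHamedani and Walton (2026) obtain nearly $T^{-1/2}$ rates for both objective and constraints, relative to the best *worst-case* level. In our game that level is zero reward.

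**Techniques.** Our kernel is built from the group law of the Heisenberg group. It was suggested by the vertical curves of anomalous Hausdorff dimension of Antonelli and Young (2024). Our inner learner is the optimistic second-order update of Steinhardt and Liang (2014). Our measure of influence is a version of online $\ell_1$ sensitivity (Braverman et al., 2020; Woodruff and Yasuda, 2023). We prove the forms of these tools that we need.

## 2 Model and Preliminaries

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean, $B_d(r)$ is the centered ball of radius $r$ in $\mathbb R^d$, and $x_+=\max\{x,0\}$. For a nonempty bounded convex set $S$ with support function $\sigma_S$,
$$\operatorname{dist}(x,S)=\max_{\|\lambda\|\le1}\ \langle\lambda,x\rangle-\sigma_S(\lambda).$$
The distance to the empty set is infinite. Throughout, $T\ge2$.

### 2.2 Blackwell Approachability and Worst-Case Error

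An instance consists of compact convex sets $\mathcal P,\mathcal L$ of dimensions $d_{\mathcal P},d_{\mathcal L}\ge1$, a bi-affine map $u:\mathcal P\times\mathcal L\to B_d(1)$, and an arbitrary response function $p^*$. The learner chooses $p_t$ after seeing $\ell_1,\dots,\ell_{t-1}$. Its average payoff is $\bar u_T=\frac1T\sum_t u(p_t,\ell_t)$, and its **worst-case error** is
$$\sup_{\ell_1,\dots,\ell_T}\operatorname{dist}(\bar u_T,S(\mathcal L)).$$

We treat deterministic learners. The lower bounds extend to the expected errors of randomized learners against oblivious adversaries. Indeed, replacing each action by its mean preserves the expected payoff, and by Jensen's inequality it does not increase the expected distance to any convex target.

### 2.3 Finite-Time Opportunistic Targets

For $I\subseteq[T]$ and an integer $k\ge0$, let
$$Q(I)=\operatorname{conv}\{\ell_t:t\in I\},\qquad Q^k(I)=\bigcap_{R\subseteq I,\ |R|\le k}Q(I\setminus R),\qquad Q^k=Q^k([T]).$$

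**Definition 2.1 (Core and common targets).**
$$S^k_{\rm core}=S(Q^k),\qquad S^k_{\rm com}=\bigcap_{|R|\le k}S\big(Q([T]\setminus R)\big).$$

For $k=\lfloor\varepsilon T\rfloor$, the core target is the set $S^\varepsilon_{\rm int}$ of Marinov et al. We have
$$S^k_{\rm core}\subseteq S^k_{\rm com}\subseteq S(Q^0)\subseteq S(\mathcal L),$$
so every opportunistic guarantee also bounds the worst-case error.

Helly's theorem states that finitely many convex sets in $\mathbb R^d$ have a common point if every $d+1$ of them do. Hence $S^k_{\rm core}$ is nonempty when $(d_{\mathcal L}+1)k<T$, and $S^k_{\rm com}$ is nonempty when $(d+1)k<T$.

### 2.4 Online Optimization

**Lemma 2.2 (Zinkevich, 2003).** Given $g_1,\dots,g_L\in B_d(2)$ online, projected gradient ascent on $B_d(1)$, started at $0$ with step size $1/(2\sqrt L)$, produces directions $\lambda_e$ with
$$\Big\|\sum_e g_e\Big\|\le\sum_e\langle\lambda_e,g_e\rangle+2\sqrt L.$$

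## 3 A Framework for Lower Bounds

Fix $n\ge2$, and put
$$m=2n+1,\qquad a_n=\frac{n+2}{3n+2}.$$
Note that $a_3=5/11<1/2$ and that $a_n$ decreases to $1/3$.

**The game $\mathcal G(D,n)$.** The learner's set is $\mathcal P=[0,1]\times[-1,1]^D$. The first coordinate $q$ of an action is its *reward*, and $\bar q_T$ denotes the average reward. The adversary's set $\mathcal L$ consists of the $m\times(D+1)$ matrices whose rows have $\ell_1$ norm at most $1$. The payoff and response are
$$u(p,\ell)=\Big(\frac{\ell p}{2\sqrt m},\ \frac34q\Big),\qquad p^*(\ell)\in\arg\max\{q:\ p\in\mathcal P,\ \ell p\le0\}.$$
The action $p=0$ is always feasible, and $\|u\|\le1$. The first $m$ coordinates of every point of $S(\mathcal L)$ are nonpositive. Call $\ell$ **favorable** if $p^*(\ell)$ has reward $1$.

The adversary's matrices are built from the following kernel.

**Lemma 3.1 (Comparison kernel).** For every $\delta>0$ there are $D_\delta\in\mathbb N$, $c_0\in(0,1]$ and maps $f,g:[0,1)\to\mathbb R^{D_\delta}$ with $\|f(r)\|_1\le1$ and $\|g(\theta)\|_\infty\le1$, such that $\Psi(r,\theta)=\langle f(r),g(\theta)\rangle$ satisfies
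$$\Psi(r,r)=0,\qquad \operatorname{sign}(r-\theta)\,\Psi(r,\theta)\ge c_0|r-\theta|^\delta .$$

The proof is in Appendix A.

Fix $\delta$ and let $D_1=n(D_\delta+D_\delta^2)$. Assume $D\ge2D_1$, and put $M=D-D_1\ge D/2$. Write actions as $p=(q,x,y)$, with $x\in[-1,1]^{D_1}$ and $y\in[-1,1]^M$. For $\theta\in[0,1)^n$ let
$$\phi(\theta)=\big(g(\theta_j),\ g(\theta_j)\otimes g(\theta_j)\big)_{j\in[n]}\in[-1,1]^{D_1}.$$

For $r\in[0,1)^n$, placing the coefficients $f(r_j)$ and $f(r_j)\otimes f(r_j)$ on the corresponding blocks defines linear forms $v_{r,1},\dots,v_{r,n}$ and $w_r$ in $x$ with
$$v_{r,j}(\phi(\theta))=\Psi(r_j,\theta_j),\qquad w_r(\phi(\theta))=\sum_j\Psi(r_j,\theta_j)^2 .$$
The coefficients of $v_{r,j}$ have $\ell_1$ norm at most $1$, and those of $w_r$ have $\ell_1$ norm at most $n$. Write $v_r=(v_{r,j})_{j\in[n]}$.

An adversary action is specified by an *anchor* $r\in[0,1)^n$, a scale $\beta\in(0,1/2]$, a bit $\chi$, a sign $\sigma\in\{\pm1\}$ and an index $i\in[M]$. Put $\eta=\frac12c_0^2(2\beta)^{2\delta}$ and
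$$h(p)=-\langle r,v_r(x)\rangle+\beta\,w_r(x)+\chi\,\big(\eta q-w_r(x)-\eta\sigma y_i\big).\tag{1}$$
The action is the matrix with rows $v_{r,j}/m$ and $-v_{r,j}/m$ for $j\in[n]$, and last row $h/m$. It belongs to $\mathcal L$, since the coefficients of $h$ have $\ell_1$ norm at most $n+n|\beta-\chi|+2\eta\le m$. We call the action a **trap** if $\chi=1$.

A finite sequence of such actions is **$k$-admissible** if there is a finite set $\Gamma\subset[0,1)$ such that:

1. every anchor $r_t$ lies in $\Gamma^n$, and each of its coordinates is at distance at least $2\beta_t$ from all other points of $\Gamma$;
2. at most $M+k$ traps share any one anchor, and the $j$-th of them has index $\min\{j,M\}$.

**Lemma 3.2 (Admissible play is favorable).** If a sequence is $k$-admissible, then every $\ell\in Q^k$ is favorable.

*Proof.* Fix $\ell\in Q^k$. By the minimax theorem, it suffices to show that
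$$\min_{p\in\mathcal P:\ q=1}\lambda^\top\ell p\le0\qquad\text{for all }\lambda\in\mathbb R^m_+.$$
By continuity and scaling we may assume that the last coordinate of $\lambda$ is $1$. Then, for some $\mu\in\mathbb R^n$,
$$m\,\lambda^\top\ell_tp=\Big[\langle\mu-r_t,v_{r_t}(x)\rangle+\beta_tw_{r_t}(x)\Big]+\chi_t\Big[\eta_t q-w_{r_t}(x)-\eta_t\sigma_ty_{i_t}\Big].\tag{2}$$
Let $\theta_j$ be a point of $\Gamma$ nearest to $\mu_j$. Take $q=1$ and $x=\phi(\theta)$.

If $r_{t,j}>\theta_j$, then $\mu_j\le(r_{t,j}+\theta_j)/2\le r_{t,j}-\beta_t$. Symmetrically, if $r_{t,j}<\theta_j$, then $\mu_j\ge r_{t,j}+\beta_t$. If $r_{t,j}=\theta_j$, the kernel vanishes. Since $|\Psi|\le1$, in all cases
$$(\mu_j-r_{t,j})\Psi(r_{t,j},\theta_j)\le-\beta_t|\Psi(r_{t,j},\theta_j)|\le-\beta_t\Psi(r_{t,j},\theta_j)^2 .$$
So the first bracket in (2) is nonpositive in every round.

If $r_t\ne\theta$, then $w_{r_t}(x)\ge c_0^2(2\beta_t)^{2\delta}=2\eta_t$, so the second bracket is nonpositive for every $y$. If $r_t=\theta$, the second bracket equals $\eta_t(1-\sigma_ty_{i_t})$. The first $M$ traps at anchor $\theta$ have distinct indices, so we can choose $y$ to make it vanish on all of them.

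For this $p$, the linear function $\ell'\mapsto\lambda^\top\ell'p$ is nonpositive in all but at most $k$ rounds. It is therefore nonpositive on $Q^k$. ∎

The next procedure generates an admissible sequence on which reward is expensive.

> **Algorithm 1: One phase of the adversary**
>
> **Input:** $k\ge0$, a length $T\ge M+k$, an interval $I=[o-s,o+2s]\subset[0,1)$ with $s>0$, and $\rho>0$.
>
> Set $K=M+k$, $\tau=K/T$, $\beta=\frac s8\tau^{a_n}$ and $V=0\in\mathbb R^n$.
>
> For epochs $e=1,2,\dots$, stopping after $T$ rounds in total:
>
> 1. Choose as anchor a previously unused point $r$ of $(2\beta\mathbb Z)^n$ in the cube $o\mathbf 1+sV/\rho+[0,2\beta\lceil e^{1/n}\rceil]^n$.
> 2. In each round, independently draw $\chi\sim\mathrm{Bernoulli}(\beta)$ and a uniform sign $\sigma$. If $j$ traps have already occurred in this epoch, set $i=\min\{j+1,M\}$. Play the action specified by $(r,\beta,\chi,\sigma,i)$, and add $v_r(x_t)$ to $V$.
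> 3. End the epoch after its $K$-th trap.

**Lemma 3.3 (Reward forces violation).** Suppose that the learner keeps $\|V\|_\infty\le\rho$ throughout the phase, whichever actions of the form (1) are played. Then Algorithm 1 is well defined, its output is $k$-admissible with $\Gamma=2\beta\mathbb Z\cap I$, and
$$\mathbb E\sum_{t=1}^T h_t(p_t)\ \ge\ \beta\eta\ \mathbb E\sum_{t=1}^Tq_t-3n\rho .$$

The proof is in Appendix A. The two lemmas give our main lower bound.

**Theorem 3.4 (Worst-case accuracy excludes opportunism).** Let $n\ge2$ and $a>a_n$. There are $D_0$ and $C$, depending only on $n$ and $a$, such that the following holds for all $D\ge D_0$, $k\ge0$, $T\ge D+k$ and $\gamma>0$.

If a learner in $\mathcal G(D,n)$ has worst-case error at most $\gamma$, then there is a sequence on which every point of $Q^k$ is favorable and
$$\bar q_T\le C\gamma\Big(\frac{T}{D+k}\Big)^{a}.$$
In particular, if $\gamma\le\frac1{3C}\big(\frac{D+k}{T}\big)^a$, then $\operatorname{dist}(\bar u_T,S^k_{\rm core})\ge\frac12$ on this sequence.

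*Proof.* Choose $\delta$ with $a_n(1+2\delta)=a$, and let $D_0=2D_1$.

Any prefix can be completed to length $T$ with zero matrices. The worst-case guarantee therefore bounds every coordinate of every partial sum $\sum_{t\le t'}\ell_tp_t$ from above by $2\sqrt m\,\gamma T$. With $\rho=2m^{3/2}\gamma T$, this gives $\|V\|_\infty\le\rho$ at all times, and $\sum_th_t(p_t)\le\rho$.

Run Algorithm 1 with $o=s=1/4$. Lemma 3.3 yields
$$\mathbb E\,\bar q_T\le\frac{(3n+1)\rho}{\beta\eta T}.$$
Here $\beta\eta$ is a positive constant times $\tau^a$, and $\tau\ge(D+k)/(2T)$. Some realization thus satisfies the stated bound on $\bar q_T$.

By Lemma 3.2, every point of $S^k_{\rm core}$ has last coordinate $3/4$. Hence $\operatorname{dist}(\bar u_T,S^k_{\rm core})\ge\frac34(1-\bar q_T)$. ∎

### 3.1 Strictly Opportunistic Approachability

With $k=0$, Theorem 3.4 shows that the strict error in $\mathcal G(D,n)$ is $\Omega((D/T)^a)$. This matches the bound $\tilde O((d_{\mathcal P}/T)^{1/3})$ of Marinov et al. in both parameters, up to an arbitrarily small loss in the exponent.

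The hard sequence in that theorem depends on $T$. This leaves room for a fast learner that is opportunistic along each infinite sequence, with no uniform rate. The next result rules this out.

**Theorem 3.5 (Failure along one infinite sequence).** Let $n\ge2$ and $a>a_n$, and let $D$ be sufficiently large in terms of $n$ and $a$. Suppose that a single learner in $\mathcal G(D,n)$ has worst-case error $O(T^{-a})$ at all horizons $T$. Then there is an infinite sequence, with closed convex hull $Q$, such that every point of $Q$ is favorable and $\bar q_T\to0$. Consequently,
$$\liminf_{T\to\infty}\ \operatorname{dist}(\bar u_T,S(Q))\ge\tfrac34 .$$

The proof, in Appendix A, runs phases of doubling length in disjoint intervals.

For $n=3$ and $a=1/2$, no learner with Blackwell's rate is strictly opportunistic in the sense of Marinov et al. (Definition 2.2). Bernstein et al. (2014) enlarge the target at discontinuities of the response, and we make no claim about that variant.

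### 3.2 Statistically Opportunistic Approachability

**Corollary 3.6 (Few outliers suffice).** For every $\xi\in(0,1)$ there is a game with the following property. Any family of learners with strict rate $\tilde O(T^{-1/3})$ has, for all large $T$ and $k=\lceil T^\xi\rceil$, a sequence on which $S^k_{\rm core}$ is nonempty and $\operatorname{dist}(\bar u_T,S^k_{\rm core})\ge1/2$.

*Proof.* Choose $a>1/3$ with $a(1-\xi)<1/3$, and then $n$ with $a_n<a$. In $\mathcal G(D_0,n)$ the worst-case error is $\tilde O(T^{-1/3})=o((k/T)^a)$, so Theorem 3.4 applies. The target is nonempty because $k=o(T)$. ∎

A learner tuned for this $k$ has error $\tilde O(T^{-(1-\xi)/3})$. Thus the statistical guarantee of Marinov et al. cannot be made adaptive to an unknown $\varepsilon$, even between the two values $0$ and $T^{\xi-1}$.

## 4 Improved Rates for the Common Target

We use the epoch framework of Marinov et al. Divide time into $L=\lfloor T/T_0\rfloor$ epochs $\mathcal T_e$ of length $T_0\le T$, and play arbitrarily in the remaining rounds. Let $\bar u^{(e)}$ be the average payoff in epoch $e$. An outer learner supplies a direction $\lambda_e$, and an inner learner plays the epoch. We then select a target $s_e\in B_d(1)$ and update the outer learner of Lemma 2.2 with $g_e=\bar u^{(e)}-s_e$.

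Our inner learner lets us decide how many rounds to discard after the epoch has ended. Put $J=\lceil T_0/(d_{\mathcal L}+1)\rceil$.

**Lemma 4.1 (All depths at once).** Suppose $d_{\mathcal P}\le T$. There are $\Lambda=O(d_{\mathcal P}\log T)$, with $\Lambda\ge1$, and a deterministic inner learner with the following property. For every $0\le j<J$ there is a point $s_e^j\in S(Q^j(\mathcal T_e))$ with
$$\langle\lambda_e,\bar u^{(e)}-s_e^j\rangle\le\frac{\Lambda+3(d_{\mathcal L}+1)j}{T_0}.\tag{3}$$

The proof is in Appendix B. We also set $s_e^J=\bar u^{(e)}$, for which (3) is trivial.

Suppose that $s_e$ is a convex combination of $s_e^0,\dots,s_e^{j_e}$, and let $\bar s=\frac1L\sum_es_e$. Lemma 2.2 and (3) give
$$\|\bar u_T-\bar s\|\le\frac{2T_0}T+\frac2{\sqrt L}+\frac\Lambda{T_0}+\frac{3(d_{\mathcal L}+1)}{LT_0}\sum_ej_e.\tag{4}$$

Using depth $k$ in every epoch recovers the known bound for the core target. We state its outlier term with $d_{\mathcal L}$, the dimension in which Helly's theorem is applied.

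**Corollary 4.2 (cf. Marinov et al., Theorems 4.2 and 4.3).** If $(d_{\mathcal L}+1)k<T$, some learner guarantees
$$\operatorname{dist}(\bar u_T,S^k_{\rm core})=O\Big(\Big(\frac{d_{\mathcal P}\log T+d_{\mathcal L}k}{T}\Big)^{1/3}\Big).$$

*Proof.* We may assume that $d_{\mathcal P}$ and $\Lambda'=\Lambda+3(d_{\mathcal L}+1)k$ are at most $T$, since otherwise the bound is trivial. Take $T_0=\lceil T^{1/3}\Lambda'^{2/3}\rceil\ge\Lambda'$, so that $k<J$, and let $s_e=s_e^k$. Since $Q^k(\mathcal T_e)\subseteq Q^k$, we have $\bar s\in S^k_{\rm core}$. Apply (4). ∎

This choice spends total depth $\sum_ej_e=kL$. For the common target, we reduce the dependence on $L$ to a logarithm.

Write $\hat s=(s,1)\in\mathbb R^{d+1}$. For an origin-symmetric convex body $Z$, let $\|\cdot\|_Z$ be the norm with unit ball $Z$.

> **Algorithm 2: Choosing the epoch targets**
>
> **Input:** an integer $k'\ge1$.
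>
> Set $Z_0=B_{d+1}(\sqrt2)$. At the end of epoch $e$, writing $\|\cdot\|_e=\|\cdot\|_{Z_{e-1}}$:
>
> 1. Let $j_e$ be the least $j\in\{0,\dots,J-1\}$ with $\|\hat s_e^j\|_e\le\frac{j+1}{4k'}$. If there is none, let $j_e=J$.
> 2. If $j_e=0$, set $\alpha_e=0$ and $z_e=0$. Otherwise set $\alpha_e=\dfrac{j_e}{4k'\,\|\hat s_e^{j_e-1}\|_e}$ and $z_e=\alpha_e\hat s_e^{j_e-1}$.
> 3. Set $z_e'=(1-\alpha_e)\hat s_e^{j_e}$, and define the target $s_e$ by $\hat s_e=z_e+z_e'$.
> 4. Set $Z_e=Z_{e-1}+[-z_e,z_e]$.

Minimality of $j_e$ gives $\alpha_e<1$. So $s_e$ is a convex combination of candidates of depth at most $j_e$, and (4) applies.

**Theorem 4.3 (Linear dependence on the outlier fraction).** For every instance and every $k\ge0$ with $(d+1)k<T$, some deterministic learner guarantees
$$\operatorname{dist}(\bar u_T,S^k_{\rm com})=O\Big(\Big(\frac{d_{\mathcal P}\log T}{T}\Big)^{1/3}+d^2d_{\mathcal L}\,\frac kT\,\log T\Big).$$

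The proof is in Appendix B. It bounds $\sum_ej_e$ through the volume of $Z_L$. It then shows that the targets invalidated by any $k'$ deletions are offset by the targets that remain valid.

## 5 Discussion on Optimality

The linear term in Theorem 4.3 is also a threshold, in the same game.

**Proposition 5.1.** Let $1\le k<T$. If a learner in $\mathcal G(D,n)$ has worst-case error $\gamma\le k/(24\sqrt m\,T)$, then $\operatorname{dist}(\bar u_T,S^k_{\rm com})\ge1/2$ on some sequence.

*Proof.* In each round, independently with probability $k/(2T)$, play the matrix whose first row is the form $p\mapsto q$ and whose other rows vanish. Otherwise play $0$. The first constraint gives $\frac k2\,\mathbb E\bar q_T\le2\sqrt m\,\gamma T$, so $\mathbb E\bar q_T\le1/6$.

By Markov's inequality, $\bar q_T>1/3$ has probability at most $1/2$, and more than $k$ nonzero matrices occur with probability less than $1/2$. Take a sequence that avoids both events. On it, $S^k_{\rm com}\subseteq S(\{0\})$. Since the zero matrix is favorable, the distance is at least $\frac34\cdot\frac23$. ∎

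The table collects the results for $\varepsilon=k/T$, suppressing dimension factors. The middle column holds in every game. For each $a>1/3$, the last column holds in one fixed game, with a constant $c>0$ independent of $T$ and $k$.

| Target | Attainable distance | Worst-case error that forces distance $1/2$ |
|---|---|---|
| Strict | $\tilde O(T^{-1/3})$ | $c\,T^{-a}$ |
| Common | $\tilde O(T^{-1/3}+\varepsilon)$ | $c\,(T^{-a}+\varepsilon)$ |
| Core | $\tilde O(T^{-1/3}+\varepsilon^{1/3})$ | $c\,(T^{-a}+\varepsilon^{a})$ |

In each row, guaranteeing distance below $1/2$ from the opportunistic target costs essentially as much worst-case accuracy as approaching it at the best known rate. The bounds match up to logarithms and the gap between $a$ and $1/3$. We have not determined the exact threshold for a given number of constraints, or the optimal dimension factors in the outlier terms.

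## A Deferred Proofs from Section 3

### Proof of Lemma 3.1

Choose an integer base $b$ with $b^{\delta}\ge100$. On $\mathbb R^b$, with basis $\mathbf e_0,\dots,\mathbf e_{b-1}$, define
$$\omega(x,y)=\sum_{i,j}\operatorname{sign}(i-j)\,x_iy_j .$$
This form is antisymmetric, and $|\omega(x,y)|\le\|x\|_1\|y\|_1$.

Let $r=\sum_{l\ge0}r_lb^{-l-1}$ be the greedy base-$b$ expansion of $r\in[0,1)$. Set
$$X_l(r)=10^{-l}\mathbf e_{r_l},\qquad Y_l(r)=\sum_{i\ge l}X_i(r),\qquad A_l(r)=\sum_{i\ge l}\omega\big(X_i(r),Y_{i+1}(r)\big),$$
and
$$\Psi_l(r,\theta)=\omega\big(Y_l(r),Y_l(\theta)\big)+A_l(r)-A_l(\theta).$$
Then $\Psi_0(r,r)=0$. Moreover, $\Psi_0$ is the inner product of a bounded function of $r$ and a bounded function of $\theta$, both with values in $\mathbb R^{b+2}$.

Suppose $r_l=\theta_l$. Write $X=X_l(r)$, $Y=Y_{l+1}(r)$ and $Y'=Y_{l+1}(\theta)$. Then
$$\omega(X+Y,X+Y')=\omega(X,Y')-\omega(X,Y)+\omega(Y,Y'),$$
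$$A_l(r)-A_l(\theta)=\omega(X,Y)-\omega(X,Y')+A_{l+1}(r)-A_{l+1}(\theta).$$
Adding these gives $\Psi_l(r,\theta)=\Psi_{l+1}(r,\theta)$.

For $r\neq\theta$, let $l$ be the first position at which their digits differ. By the previous step, $\Psi_0(r,\theta)=\Psi_l(r,\theta)$. Its leading term is
$$\omega(X_l(r),X_l(\theta))=100^{-l}\operatorname{sign}(r-\theta).$$
The other terms of $\omega(Y_l(r),Y_l(\theta))$ have total absolute value at most $((10/9)^2-1)100^{-l}<\frac14100^{-l}$. Also,
$$|A_l|\le\sum_{i\ge l}\frac{100^{-i}}9<\frac18100^{-l}.$$
Since $|r-\theta|\le b^{-l}$, we conclude that
$$\operatorname{sign}(r-\theta)\Psi_0(r,\theta)\ge\tfrac12100^{-l}\ge\tfrac12|r-\theta|^\delta .$$
Scaling down the two bounded factors of $\Psi_0$ gives $f$, $g$ and $c_0$. ∎

### Proof of Lemma 3.3

**The anchors exist.** The cube in epoch $e$ contains at least $\lceil e^{1/n}\rceil^n\ge e$ lattice points, so one of them is unused.

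Let $N$ be the number of epochs and $X$ the number of traps. Epoch $e$ starts only after $(e-1)K$ traps, so $e\le1+T/K\le2/\tau$, and $N\le1+X/K$. Since $a_n\ge1/n$ for $n\ge2$, the side of the cube is at most
$$4\beta e^{1/n}=\tfrac s2\,\tau^{a_n}e^{1/n}\le s.\tag{5}$$
Together with $\|V\|_\infty\le\rho$, this places every anchor in $I^n$. No anchor is reused and each epoch has at most $K$ traps, so the sequence is $k$-admissible.

**The expected violation.** Given the past, $p_t$, $r_t$ and $i_t$ are determined. Averaging (1) over $\chi_t$ and $\sigma_t$ cancels the terms in $w_{r_t}$ and $y$:
$$\mathbb E[h_t(p_t)\mid\text{past}]=-\langle r_t,v_{r_t}(x_t)\rangle+\beta\eta\,q_t .$$
This holds for every $p_t\in\mathcal P$, whether or not $x_t$ has the form $\phi(\theta)$. It remains to show that $\mathbb E\sum_t\langle r_t,v_{r_t}(x_t)\rangle\le3n\rho$.

**The potential.** Let $V_e$ be the value of $V$ after epoch $e$, and let $W_e=V_e-V_{e-1}$. Write the anchor of that epoch as $o\mathbf 1+s(V_{e-1}/\rho+\zeta_e)$. By (5),
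$$\|\zeta_e\|^2\le\frac n4\tau^{2a_n}e^{2/n}.$$
Completing the square gives
$$\Big\langle\frac{V_{e-1}}\rho+\zeta_e,W_e\Big\rangle=\frac{\|V_e\|^2-\|V_{e-1}\|^2-\|W_e\|^2}{2\rho}+\langle\zeta_e,W_e\rangle\le\frac{\|V_e\|^2-\|V_{e-1}\|^2}{2\rho}+\frac\rho2\|\zeta_e\|^2 .$$
Sum over $e$, using $0\le o,s\le1$ and $\|V_N\|_\infty\le\rho$:
$$\sum_t\langle r_t,v_{r_t}(x_t)\rangle\le n\rho+\frac{n\rho}2+\frac{n\rho}8\,\tau^{2a_n}N^{1+2/n}.\tag{6}$$

The variable $X$ is binomial with parameters $T$ and $\beta$, so $(\mathbb EX^2)^{1/2}\le\beta T+1$. Hence
$$(\mathbb EN^2)^{1/2}\le2+\beta/\tau\le3\tau^{a_n-1}.$$
Since $1+2/n\le2$ and $(1-a_n)(1+2/n)=2a_n$, Jensen's inequality gives $\mathbb EN^{1+2/n}\le9\tau^{-2a_n}$. The expectation of (6) is therefore at most $(1+\frac12+\frac98)n\rho\le3n\rho$. ∎

### Proof of Theorem 3.5

We may assume $a<1$. Choose $\delta$ such that $a'=a_n(1+2\delta)<a$, and let $D\ge2D_1$. By the worst-case guarantee there is $C_1>0$ such that, for all $t'$ and all sequences of actions of the form (1),
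$$\Big\|\sum_{t\le t'}v_{r_t}(x_t)\Big\|_\infty\le C_1t'^{\,1-a},\qquad\sum_{t\le t'}h_t(p_t)\le C_1t'^{\,1-a}.\tag{7}$$

Fix $i_0\ge2$ with $2^{i_0}\ge M$. For $i=i_0,i_0+1,\dots$, run Algorithm 1 with $k=0$, length $2^i$, and
$$o_i=\frac1i,\qquad s_i=\frac1{20i^2},\qquad\rho_i=2C_12^{(1-a)(i+1)}.$$
Phase $i$ ends before time $2^{i+1}$. Its vector $V$ is a difference of two sums in (7), so $\|V\|_\infty\le\rho_i$. Thus Lemma 3.3 applies conditionally on the earlier phases.

**The hull is favorable.** The gap between the intervals $I_i$ and $I_{i+1}$ of consecutive phases is
$$\frac1{i(i+1)}-s_i-2s_{i+1}\ge s_i,$$
which exceeds both $2\beta_i$ and $2\beta_{i+1}$. So the play through any phase $j$ is $0$-admissible, with $\Gamma=\bigcup_{i\le j}(2\beta_i\mathbb Z\cap I_i)$.

By Lemma 3.2, the convex hull of the infinite sequence consists of favorable points. The set of favorable points is closed, because $\mathcal P$ is compact. It therefore contains $Q$.

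**The reward vanishes.** Let $G_i\ge0$ be the total reward in phase $i$. Summing Lemma 3.3 over the phases and using (7),
$$\beta_j\eta_j\,\mathbb EG_j\le\sum_{i\le j}\beta_i\eta_i\,\mathbb EG_i\le\rho_j+3n\sum_{i\le j}\rho_i=O(2^{(1-a)j}).$$
Since $\beta_j\eta_j=\Omega(j^{-2-4\delta}2^{-a'j})$, we obtain
$$2^{-j}\,\mathbb EG_j=O\big(j^{2+4\delta}2^{-(a-a')j}\big).$$
This is summable in $j$, so $G_j=o(2^j)$ almost surely. Any such realization has $\bar q_T\to0$. Finally, $\operatorname{dist}(\bar u_T,S(Q))\ge\frac34(1-\bar q_T)$. ∎

## B Deferred Proofs from Section 4

### Proof of Lemma 4.1

Let $F(p,\ell)=\langle\lambda_e,u(p,\ell)\rangle\in[-1,1]$, and number the rounds of the epoch $1,\dots,T_0$. We first construct a learner such that, for all $p\in\mathcal P$ and $\nu\in[-1,1]$,
$$\sum_tF(p_t,\ell_t)\le T_0\nu+\frac32\sum_t\big(F(p,\ell_t)-\nu\big)_++\Lambda.\tag{8}$$

**The learner.** By John's theorem we may choose affine coordinates with $B_{d_{\mathcal P}}(1)\subseteq\mathcal P\subseteq B_{d_{\mathcal P}}(d_{\mathcal P})$. Each $F(\cdot,\ell)$ is then $1$-Lipschitz. Take as experts all pairs $(p^i,\nu_i)$ from $1/T$-nets of $\mathcal P$ and $[-1,1]$. Their number $N_0$ satisfies $\ln N_0=O(d_{\mathcal P}\log T)$.

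Put
$$x_{t,i}=F(p^i,\ell_t),\qquad y_{t,i}=\frac{x_{t,i}-\nu_i}4,\qquad A_{t,i}=\exp\Big(-\sum_{t'\le t}\Big(\frac{x_{t',i}}4+y_{t',i}^2\Big)\Big).$$
Play $p_t=\sum_i\pi_{t,i}p^i$, where $\pi_{t,i}=A_{t-1,i}e^{-\nu_i/4}/C_t$ and $C_t$ is the normalizing constant.

Since $e^{-y-y^2}\le1-y$ for $|y|\le1/2$,
$$\sum_iA_{t,i}=C_t\sum_i\pi_{t,i}e^{-y_{t,i}-y_{t,i}^2}\le C_t\exp\Big(-\sum_i\pi_{t,i}y_{t,i}\Big).$$
By Jensen's inequality,
$$\sum_iA_{t-1,i}=C_t\sum_i\pi_{t,i}e^{\nu_i/4}\ge C_t\exp\Big(\sum_i\pi_{t,i}\nu_i/4\Big).$$
The ratio of the two sums is thus at most $\exp(-F(p_t,\ell_t)/4)$. Telescoping gives, for every $i$,
$$\sum_tF(p_t,\ell_t)\le4\ln N_0+\sum_t\Big(x_{t,i}+\frac{(x_{t,i}-\nu_i)^2}4\Big).$$

Because $|x_{t,i}-\nu_i|\le2$, each summand on the right is at most $\nu_i+\frac32(x_{t,i}-\nu_i)_+$. Rounding $(p,\nu)$ to an expert changes this expression by at most $4/T$ per round. This proves (8) with $\Lambda=4\ln N_0+4$.

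**The targets.** This step follows the Helly and minimax argument of Marinov et al. Fix $j<J$, so that $(d_{\mathcal L}+1)j<T_0$.

Any convex set $H$ that contains the actions of more than $(d_{\mathcal L}+1)j$ rounds of the epoch meets $Q^j(\mathcal T_e)$. Indeed, consider $H\cap\mathcal L$ together with the sets $Q(\mathcal T_e\setminus R)$ for $|R|\le j$. Any $d_{\mathcal L}+1$ of these sets share one of those actions, so Helly's theorem applies. Taking $H=\mathcal L$ shows that $Q^j(\mathcal T_e)$ is nonempty.

Let $(p,\ell)$ be a saddle point of $F$ on $\mathcal P\times Q^j(\mathcal T_e)$, with $p$ minimizing, and let $\nu$ be its value. Set $s_e^j=u(p^*(\ell),\ell)$. Then $\langle\lambda_e,s_e^j\rangle\ge\nu$.

The convex set $\{\ell'\in\mathcal L:F(p,\ell')>\nu\}$ misses $Q^j(\mathcal T_e)$. Hence at most $(d_{\mathcal L}+1)j$ of the positive parts in (8) are nonzero, and each is at most $2$. This gives (3). ∎

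### Proof of Theorem 4.3

The case $k=0$ is Corollary 4.2. Let $k\ge1$. We may assume $d_{\mathcal P},\Lambda\le T$, since otherwise the bound is trivial. Use Algorithm 2 with
$$k'=(d+1)k<T,\qquad T_0=\lceil T^{1/3}\Lambda^{2/3}\rceil .$$

**Total depth.** For an origin-symmetric convex body $Z$ and $z\ne0$,
$$\operatorname{vol}(Z+[-z,z])\ge(1+\|z\|_Z)\operatorname{vol}(Z).$$
Indeed, every chord of $Z$ parallel to $z$ has length at most $2\|z\|/\|z\|_Z$, and adding the segment lengthens it by $2\|z\|$.

All lifted candidates lie in $Z_0$, so $\|z_e\|_e=j_e/(4k')\le1$. Also $Z_L\subseteq(L+1)Z_0$. Using $\ln(1+x)\ge x/2$ on $[0,1]$, we get
$$\sum_ej_e\le8k'\ln\frac{\operatorname{vol}Z_L}{\operatorname{vol}Z_0}\le8k'(d+1)\ln(L+1).\tag{9}$$
Let $L_*$ be the number of epochs with $j_e=J$. Then $L_*\le(d_{\mathcal L}+1)\sum_ej_e/T_0$.

**One deletion set.** Fix $R$ with $|R|\le k'$. Let $S=S(Q([T]\setminus R))$ and $k_e=|R\cap\mathcal T_e|$. Fix $\lambda\in B_d(1)$ and put $\varphi=(\lambda,-\sigma_S(\lambda))$, so that $\|\varphi\|\le\sqrt2$.

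If $k_e\le j<J$, then $Q^j(\mathcal T_e)\subseteq Q([T]\setminus R)$. Thus $s_e^j\in S$ and $\langle\varphi,\hat s_e^j\rangle\le0$. It follows that:

- if $\langle\varphi,z_e\rangle>0$, then $k_e\ge j_e$, so $\|z_e\|_e\le k_e/(4k')$;
- if $j_e<J$ and $\langle\varphi,z'_e\rangle>0$, then $k_e\ge j_e+1$, so $\|z'_e\|_e\le k_e/(4k')$.

When $j_e=J$, we use instead the trivial bound $\langle\varphi,z_e'\rangle\le2$.

Consider the $2L$ numbers $\langle\varphi,z_e\rangle$ and $\langle\varphi,z'_e\rangle$. Let $Y$ be the sum of their absolute values, and $Y^+$ the sum of their positive parts. For every $e$ and every vector $z$,
$$\langle\varphi,z\rangle\le\|z\|_e\,\sigma_{Z_{e-1}}(\varphi)=\|z\|_e\Big(\sqrt2\|\varphi\|+\sum_{e'<e}|\langle\varphi,z_{e'}\rangle|\Big)\le\|z\|_e\,(2+Y).$$
Since $\sum_ek_e\le k'$, this gives $Y^+\le\frac12(2+Y)+2L_*$. Therefore
$$L\big(\langle\lambda,\bar s\rangle-\sigma_S(\lambda)\big)=\sum_e\langle\varphi,z_e+z_e'\rangle=2Y^+-Y\le2+4L_* .$$
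Maximizing over $\lambda$ yields $\operatorname{dist}(\bar s,S)\le(2+4L_*)/L$.

Combine this with (4), (9) and $LT_0\ge T/2$. Simultaneously for all $R$ with $|R|\le k'$,
$$\operatorname{dist}\big(\bar u_T,S(Q([T]\setminus R))\big)<\Delta,\qquad\text{where}\quad\Delta=O\Big(\Big(\frac\Lambda T\Big)^{1/3}+d\,d_{\mathcal L}\frac{k'}T\log T\Big).\tag{10}$$

**The intersection.** Consider the ball of radius $\Delta$ about $\bar u_T$, together with the finitely many convex sets $S(Q([T]\setminus R))$ for $|R|\le k$. Take any $d+1$ members of this family, and let $R'$ be the union of their deletion sets.

Then $|R'|\le k'$, so by (10) the ball contains a point of $S(Q([T]\setminus R'))$. That point lies in all $d+1$ chosen members. By Helly's theorem the whole family has a common point. Hence $\operatorname{dist}(\bar u_T,S^k_{\rm com})\le\Delta$, which is the claimed bound. ∎
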